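\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}[1]{\langle #1\rangle}
\newcommand{\Var}[1]{\mathrm{Var}[#1]}
\newcommand{\Cov}[1]{\mathrm{Cov}[#1]}
\newcommand{\cond}{\,|\,}
\newcommand{\pto}{\xrightarrow{\mathrm p}}
\newcommand{\F}{\mathcal F}
\newcommand{\kmax}{k_{\max}}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}[theorem]{\textsc{Lemma}}
\newtheorem{corollary}[theorem]{\textsc{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}{\textsc{Definition}}

\title{Deriving the consistency of multistep regression\\ from an equal-time regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{When only part of a spreading process is recorded, regressing each observation on its predecessor underestimates the branching ratio. Wilting and Priesemann showed that their multistep regression estimator remains consistent. We give a short, self-contained proof of this theorem. Because a regression slope is linear in the response, the slope at any lag splits into a power of the branching ratio times an equal-time slope, plus a forecast error that averages out. The triangle inequality then controls the exponential fit. The proof needs no calculation of the autocorrelation function, no ergodic theorem, no theory of nonlinear least squares, and no Markov property.}

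\bigskip

Why does incomplete observation distort the regression slopes at all time lags by the same factor? The question arises for processes with a first order autoregressive representation (PARs), whose activity $A_t$ obeys
\begin{equation}
\E{A_{t+1}\cond A_0,\dots,A_t}=m\,A_t+h. \label{eq:par}
\end{equation}
Here $\E{\cdot}$ denotes expectation, $m$ the branching ratio and $h$ the drive. One records only a subsample $a_t$ with conditional mean $\alpha A_t+\beta$, such as reported infections or the spikes of a few neurons. Multistep regression (MR) computes the slopes $\hat r_k$ of $a_{t+k}$ against $a_t$ for $k=1,\dots,\kmax$ and fits $\hat b\,\hat m^k$ to them. The main theorem of Wilting and Priesemann \cite[Theorem S5]{WP} states that $\hat m$ is consistent for stationary subcritical processes. Their proof also identifies the limit of the slopes,
\begin{equation}
\hat r_k\pto b\,m^k,\qquad b=\alpha^2\,\frac{\Var{A_0}}{\Var{a_0}}. \label{eq:limit}
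\end{equation}
Here, we prove both statements by a more direct argument.\footnote{The complete proof is in \ref{sec:mr}. It uses only the definitions in \ref{sec:par} and \ref{sec:sub}.}

The conventional proof \cite{WP} converts each slope into a correlation coefficient. It evaluates the lagged moment $\E{a_ta_{t+k}}$ for $\beta=0$ by repeated conditioning, using a geometric sum and the stationary mean. Two limits are then taken without further argument: that of the sample correlations, and that of the nonlinear fit. The textbook way to justify them would be to establish ergodicity, apply the ergodic theorem, and verify the hypotheses of a consistency theorem for extremum estimators \cite{NM}. Later accounts of MR estimation refer back to \cite{WP} for the stationary subsampled case \cite{Spitzner,Heuvel}, and we know of no other proof. Work on related estimators likewise starts from lagged moments \cite{BH,BMW,Sim}.

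Our proof starts from the data instead. The best forecast of $a_{t+k}$ at time $t$ is $m^k\alpha A_t$ plus a constant. Call its error $e_t$, and regress both forecast and error on $a_t$. For every finite recording this gives exactly
\begin{equation}
\hat r_k=m^k\cdot\bigl(\text{slope of $\alpha A_t$ on $a_t$}\bigr)+\bigl(\text{slope of $e_t$ on $a_t$}\bigr). \label{eq:idea}
\end{equation}
The first slope compares two quantities \emph{at the same time}, so its limit $b$ cannot depend on the lag. The second tends to zero, because a forecast error is uncorrelated with everything known when the forecast was made. One variance bound justifies both limits. Finally, the fitted exponential is at least as close to the slopes as the true one. It therefore converges as well, and $\hat m$ is the ratio of its second value to its first.

The ingredients are classical. The factor $b$ is the reliability ratio of measurement error models \cite{Fuller}. Orthogonality of errors to past observations underlies the modified Yule--Walker and instrumental variable estimators for noisy autoregressions \cite{Chanda,HL}. Wilting and Priesemann themselves use forecast errors under \emph{full} sampling \cite[Theorem S2]{WP}, where they appeal to \cite{WW}. Proving a weak law by truncation and a variance bound is standard \cite{Andrews,Hansen}, and our last step is the usual minimum distance argument \cite{Wolfowitz}. Our contribution is to arrange the proof around Eq.~\eqref{eq:idea}, so that the lagged moment calculation disappears and both limits can be proved in a few lines.

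\paragraph{Application to transients.}
In \cite{WP}, consistency was also expected for subcritical processes that start away from the stationary distribution. For integer-valued Markov chains, including branching processes, this follows from the proof with little extra work (Corollary~\ref{cor:start}). Critical and supercritical processes lie outside the original theorem, and we do not treat them.

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thedefinition}{S\arabic{definition}}
\renewcommand{\thesubsection}{Supp.~\arabic{subsection}}

\subsection{Applicability of the proof}\label{sec:scope}

We cover every $\kmax\ge2$, all $\alpha\neq0$ and $\beta$, and the unconstrained least squares fit. No moment beyond the second is needed. We make explicit four conditions that \cite{WP} uses but does not list in its theorem:
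\begin{enumerate}
\item $m\neq0$. This follows from the definition of a branching process in \cite[Supp.~2]{WP}. The failure of the fit at $m=0$ is noted in \cite[Supp.~5]{WP}.
\item $A_t$ and $a_t$ have finite, nonzero variances. Both variances enter the original proof and Eq.~\eqref{eq:limit}.
\item The autoregression holds given the whole past. This is automatic for Markov chains, and it justifies the iteration to $k$ steps in \cite{WP}.
\item The samples are jointly independent given the activity. This formalizes the requirement of \cite[Supp.~3]{WP} that sampling disturbs neither other samples nor the process.
\end{enumerate}
If any one of the four is dropped, the statement becomes false (\ref{sec:necessity}).

\subsection{Autoregressive processes}\label{sec:par}

\begin{definition}[PAR]\label{def:par}
A PAR is a sequence $\{A_t\}_{t\ge0}$ of integrable real random variables satisfying Eq.~\eqref{eq:par}. It has the \emph{limiting distribution} $A_\infty$ if, almost surely, the law of $A_t$ given $A_0$ converges weakly to that of $A_\infty$. It is \emph{stationary} if its law is invariant under time shifts.
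\end{definition}

\noindent
The main example is a subcritical branching process with immigration, started from $A_0\sim A_\infty$ \cite{Heathcote}.

\subsection{Subsampling}\label{sec:sub}

\begin{definition}[Subsampling]\label{def:sub}
A sequence $\{a_t\}$ is a subsampling of $\{A_t\}$ if, given the whole trajectory of $A$, the $a_t$ are independent with laws $Q(A_t,\cdot)$. The kernel $Q$ does not depend on $t$, and $Q(x,\cdot)$ has mean $\alpha x+\beta$ with $\alpha\ne0$.
\end{definition}

\noindent
If $A_t$ is stationary, so is the pair $(A_t,a_t)$. We write $\F_t$ for the $\sigma$-field generated by $(A_s,a_s)_{s\le t}$.

\subsection{MR estimation}\label{sec:mr}

Throughout this section, $A_t$ is a stationary PAR with a limiting distribution, $a_t$ is a subsampling of it, and both have finite, nonzero variance.

Fix a lag $k\ge1$. By Definition~\ref{def:sub}, $\E{a_{t+k}\cond\F_t}=\alpha\E{A_{t+k}\cond A_0,\dots,A_t}+\beta$. Applying Eq.~\eqref{eq:par} $k$ times gives
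\begin{equation}
a_{t+k}=m^k\alpha A_t+c+e_t,\qquad \E{e_t\cond\F_t}=0, \label{eq:forecast}
\end{equation}
with a constant $c$ whose value we never need. The forecast error $e_t$ is square integrable and $\F_{t+k}$-measurable.

For a recording $a_0,\dots,a_T$, let a bar denote the average over the $n=T-k+1$ times $t=0,\dots,T-k$. The least squares slope, with intercept, of a series $y_t$ on $a_t$ is
\begin{equation}
S(y_t)=\frac{\overline{a_ty_t}-\overline{a_t}\;\overline{y_t}}{\overline{a_t^2}-\overline{a_t}^{\,2}}. \label{eq:slope}
\end{equation}

\begin{definition}[Multistep regression estimator \cite{WP}]
Fix $\kmax\ge2$ and let $\hat r_k=S(a_{t+k})$. The MR estimate $(\hat b,\hat m)$ is any minimizer over $(x,y)\in\mathbb R^2$ of
\[
R(x,y)=\sum_{k=1}^{\kmax}\bigl(\hat r_k-x\,y^k\bigr)^2 .
\]
\end{definition}

We first show that the averages we need converge.

\begin{lemma}\label{lem:avg}
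Let $Z_t=f(A_t,a_t)$ or $Z_t=f(A_t,a_t)\,e_t$, with $f$ measurable. If $Z_0$ is integrable, then $\overline{Z_t}\to\E{Z_0}$ in $L^1$.
\end{lemma}

\begin{proof}
By stationarity, replacing $f$ with $f\,\mathbf 1_{|f|\le M}$ changes either side by at most $\E{|Z_0|\,\mathbf 1_{|f(A_0,a_0)|>M}}$ in $L^1$. This bound is independent of $n$ and vanishes as $M\to\infty$, so we may take $f$ bounded. Since
\[
\Var{\overline{Z_t}}\le\frac2n\sum_{t=0}^{n-1}\bigl|\Cov{Z_0,Z_t}\bigr|,
\]
it suffices to show that $\Cov{Z_0,Z_t}\to0$.

For $Z_t=f(A_t,a_t)\,e_t$, the covariance is zero once $t\ge k$, because then $Z_0$ is $\F_t$-measurable and $\E{Z_t\cond\F_t}=0$.

For $Z_t=f(A_t,a_t)$ and $t\ge1$, conditioning on the trajectory turns the covariance into $\Cov{g(A_0),g(A_t)}$, where $g(x)=\int f(x,y)\,Q(x,\mathrm dy)$ is bounded. If $g$ is continuous, then $\E{g(A_t)\cond A_0}\to\E{g(A_\infty)}$ by Definition~\ref{def:par}, and the covariance tends to zero by dominated convergence. Otherwise, approximate $g$ in mean square under the law of $A_0$ by bounded continuous functions. By Cauchy--Schwarz and stationarity, this approximates the covariance uniformly in $t$.
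\end{proof}

\begin{theorem}[Wilting and Priesemann]\label{thm:main}
Let $A_t$ be a stationary PAR with a limiting distribution and with $m<1$, $m\ne0$. Let $a_t$ be a subsampling of $A_t$, and let both have finite, nonzero variance. Then, as $T\to\infty$, the MR estimate exists with probability tending to one, and
\[
\hat r_k\pto b\,m^k,\qquad \hat b\pto b,\qquad \hat m\pto m,\qquad\text{where } b=\alpha^2\,\Var{A_0}/\Var{a_0}.
\]
\end{theorem}

\begin{proof}
\emph{The slopes.} The map $S$ is linear and sends constants to zero, so Eq.~\eqref{eq:forecast} gives
\[
\hat r_k=m^k\,S(\alpha A_t)+S(e_t).
\]
Lemma~\ref{lem:avg} applies to every average in the two slopes on the right. Their denominator tends to $\Var{a_0}>0$, and
\[
S(\alpha A_t)\pto\frac{\Cov{a_0,\alpha A_0}}{\Var{a_0}}=b,\qquad
S(e_t)\pto\frac{\Cov{a_0,e_0}}{\Var{a_0}}=0,
\]
because $\E{a_0\cond A_0}=\alpha A_0+\beta$ and $\E{e_0\cond\F_0}=0$. Hence $\hat r_k\pto b\,m^k$ for each $k$, and so $\delta:=\sqrt{R(b,m)}\pto0$.

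\emph{The fit.} Let $G=\{(x,y):R(x,y)\le\delta^2\}$ be the closed set of pairs that fit at least as well as $(b,m)$. On $G$, the triangle inequality gives
\[
|xy-bm|\le2\delta,\qquad |xy^2-bm^2|\le2\delta .
\]
Since $bm\neq0$, the formulas $y=xy^2/(xy)$ and $x=(xy)^2/(xy^2)$ show that $G$ lies within a distance of $(b,m)$ that tends to zero with $\delta$. For small $\delta$ it is therefore compact, and $R$ attains its global minimum. All minimizers lie in $G$, so $(\hat b,\hat m)\pto(b,m)$.
\end{proof}

The case $k=1$ recovers the bias formula of \cite[Corollary S6]{WP}:

\begin{corollary}
Under the same assumptions, the one-step estimator $\hat r_1$ has asymptotic bias $m\,(b-1)$.
\end{corollary}

\paragraph{Nonstationary initial conditions.}
The following extension is not needed for the theorem.

\begin{corollary}\label{cor:start}
Let $A_t$ be an integer-valued, time-homogeneous Markov chain that converges in law to $A_\infty$, and let $a_t$ be a subsampling of it. Suppose that the assumptions of Theorem~\ref{thm:main} hold when the chain is started from $A_\infty$. Then its conclusions also hold for the given start.
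\end{corollary}

\begin{proof}
The slope $\hat r_k$ is a function of the averages of $a_t$, $a_t^2$, $a_{t+k}$ and $a_ta_{t+k}$. In the stationary case these converge in probability to constants, by Lemma~\ref{lem:avg} and Eq.~\eqref{eq:forecast}. On the integers, convergence in law implies convergence in total variation. Given $\varepsilon>0$, we can thus choose $s$ such that the law of $A_s$, and hence that of $(A_{s+t},a_{s+t})_{t\ge0}$, is within $\varepsilon$ of the stationary one. The first $s$ terms contribute $o(1)$ to each average. So the probability that an average misses its stationary limit by a given margin has upper limit at most $\varepsilon$. As $\varepsilon$ was arbitrary, $\hat r_k\pto b\,m^k$. The argument for the fit is unchanged.
\end{proof}

\subsection{Necessity of the assumptions}\label{sec:necessity}

The following examples show that the four conditions of \ref{sec:scope} cannot be omitted. They play no part in the proof. We take $\kmax=2$, so that the fit is exact and $\hat m=\hat r_2/\hat r_1$ whenever $\hat r_1\hat r_2\neq0$. In the first three examples, $a_t=A_t$.

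\paragraph{1. Poisson activity.}
For independent, identically distributed Poisson variables $A_t$, we have $m=0$. By the central limit theorem for the sample autocorrelations of such a sequence \cite[Section 7.2]{BD}, $\sqrt T(\hat r_1,\hat r_2)$ converges in law to a pair of independent standard normal variables. Thus $\hat m$ has a Cauchy limit.

\paragraph{2. Infinite variance.}
Sample autocorrelations are known to misbehave under heavy tails \cite{DM}. For an explicit PAR, let $A_{t+1}=2A_t+1$ with probability $1/3$, and reset to $A_{t+1}=1$ otherwise. Then $m=2/3$. The limiting distribution puts mass $2\cdot3^{-j}$ on $2^j-1$ for $j\ge1$, so it has mean $3$ and infinite variance. Start the chain in it. The strong law for positive recurrent chains gives $\overline{A_t}\to3$ and $\overline{A_t^2}\to\infty$.

If no reset occurs in the $k$ steps after time $t$, then $A_t+1=2^{-k}(A_{t+k}+1)$. Otherwise $A_{t+k}<2^k$. In both cases,
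\[
\bigl|A_tA_{t+k}-2^{-k}A_{t+k}^2\bigr|\le2^k\,(A_t+A_{t+k}).
\]
Moreover, $\overline{A_{t+k}^2}-\overline{A_t^2}\pto0$ by stationarity, as only $2k$ boundary terms survive. Equation~\eqref{eq:slope} now gives $\hat r_k\pto2^{-k}$, so $\hat m\pto1/2\neq m$.

\paragraph{3. Conditioning on the present only.}
Let $A_t=\xi_t+\xi_{t-1}$ with independent standard normal $\xi_t$. Then $\E{A_{t+1}\cond A_t}=A_t/2$, but $(\hat r_1,\hat r_2)\pto(1/2,0)$ and hence $\hat m\pto0$.

\paragraph{4. Pairwise independent sampling.}
Take $A_t$ as in Theorem~\ref{thm:main}, with variance $v$. Let $a_t=A_t+\eta_t$ with $\eta_t=\cos(U+tV)$, where $U$ and $V$ are uniform on $[0,2\pi)$ and independent of each other and of $A$. The $\eta_t$ are centered, identically distributed and pairwise independent. The averages of $\eta_t$ and of the cross terms between $A$ and $\eta$ thus have mean zero and variance $O(1/n)$. However, $\overline{\eta_t\eta_{t+k}}\to\frac12\cos kV$ almost surely. Therefore
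\[
\hat m\pto\frac{2m^2v+\cos2V}{2mv+\cos V},
\]
which equals $m$ only on the null event $\cos2V=m\cos V$.

\end{document}
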